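\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\IB}{\mathsf{IB}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\tuple}{(\mathbf R,\mathbf C,\mathbf D)}

\title{Successive Refinement and Multicast Under Strong-Sense Perfect Perception with Individual Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known rate region for successive refinement under strong-sense perfect perception assumes one random seed that all terminals share. We ask what happens when each decoder has a seed of its own, known only to that decoder and the encoder. Our model has any number of decoders, a common message, private messages, individual seeds and a rate-limited shared seed. For finite memoryless sources, we derive a single-letter rate-distortion-perception region in two cases: when every individual seed rate is at least the source entropy, and when the decoders are identical and the seed rates are arbitrary. For the scalar Gaussian source under squared error, a new extremal inequality gives the entire region for all message and seed rates. Consider a finite source that is successively refinable with an unlimited shared seed. With unlimited individual seeds and an optimal base layer, its sum-rate loss equals an information bottleneck gap. In particular, the Bernoulli source under Hamming distortion is not successively refinable without a shared seed. For the Gaussian source, the corresponding loss has a closed form and is below half a bit.
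\end{abstract}

\section{Introduction}
A lossy compressor can have small distortion and still produce outputs that look unnatural. The rate-distortion-perception (RDP) theory of Blau and Michaeli~\cite{BM} addresses this by constraining the distribution of the reconstruction. Under strong-sense perfect perception~\cite{Chen}, the whole reconstructed sequence must have the distribution of the source sequence.

This constraint turns a random seed known to both ends into a resource. In the point-to-point (P2P) setting, Saldi, Linder and Y\"uksel~\cite{Saldi} found the tradeoff between the message rate and the seed rate. Wagner~\cite{Wagner} solved the quadratic Gaussian case, where an unlimited seed halves the distortion at high rates, and Wang \emph{et al.}~\cite{WangVec} recently treated Gaussian vectors.

With several decoders, one has to specify who knows the seed. Yang, Liu, Yuan and Zhou~\cite{Yang} studied successive refinement (SR)~\cite{EC,Rimoldi} under strong-sense perfect perception with a single seed available to the encoder and both decoders. They determined the rate region for finite sources and proved that, with an unlimited seed, the Bernoulli source is successively refinable. The Gray--Wyner study~\cite{GW} also uses a single seed. However, a server that sets up a separate session with each user holds a \emph{different} seed for each of them. A base layer matched to one seed is then not matched to the others. How much are such seeds worth, and does successive refinability survive?

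Individual seeds have been studied in coordination problems, which prescribe the joint distribution of all sequences. Kurri, Prabhakaran and Sarwate~\cite{KPS} found the optimal message rate for distributed sampling with unlimited individual seeds, a problem that has no source. Managoli and Prabhakaran~\cite{MP} added a source and considered the synthesis of a two-user broadcast channel. They gave an inner bound and a lower bound on the message rate, which are tight in special cases. Perfect perception prescribes only the separate distributions of the sequences, so these converse results do not apply. To our knowledge, the RDP problem with individual seeds has not been considered.

In this paper, we solve that problem for finite sources with large individual seeds (Theorem~\ref{thm:large}), for finite sources with identical decoders (Theorem~\ref{thm:sym}), and for the scalar Gaussian source with no restriction on the rates (Theorem~\ref{thm:gauss}). In each case, the part of the common message that exploits an individual seed serves only the owner of that seed. The main technical work lies in the converse proofs. As applications, we compute the sum-rate loss of SR with an optimal base layer, and we show that in Gaussian multicast to $L$ users at a fixed rate, unlimited individual seeds remove only a fraction $\frac1{2L}+O(L^{-2})$ of the distortion.

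\section{Problem Formulation and Definitions}

\subsection*{Notation}
We write $[a]:=\{1,\dots,a\}$, $[0:a]:=\{0,\dots,a\}$ and $(a)^+:=\max\{a,0\}$. The set of distributions on $\calX$ is $\calP(\calX)$, and $\Hb$ is the binary entropy function. Information is measured in bits, except in Appendix~\ref{app:ext}. The total variation norm of a signed measure is $\|\cdot\|_1$. Other notation follows~\cite{EGK}.

\subsection{Problem Formulation}
An encoder observes $X^n\sim P_X^n$ and serves $L\ge1$ decoders. It sends a common message $S_0$ to all of them and a private message $S_i$ to decoder $i$. It knows the seeds $K_0,\dots,K_L$. Decoder $i$ knows only the \emph{shared seed} $K_0$ and its \emph{individual seed} $K_i$. It outputs $Y_i^n$, whose distortion is $\Delta_i^{(n)}(X^n,Y_i^n):=\frac1n\sum_{j\in[n]}\Delta_i(X_j,Y_{i,j})$.

We consider two kinds of sources. A \emph{finite source} has a positive distribution $P_X$ on a finite set $\calX$ and arbitrary distortion measures $\Delta_i:\calX^2\to[0,\infty)$. The \emph{Gaussian source} has $P_X=\mathcal N(0,1)$ and $\Delta_i(x,y)=(x-y)^2$.

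\subsection{Definitions}
\begin{definition}
A code of length $n$, with message sizes $M_0,\dots,M_L$ and seed sizes $N_0,\dots,N_L$, consists of stochastic maps
\begin{align}
f&:\calX^n\times\textstyle\prod_{i=0}^L[N_i]\to\calP\big(\prod_{i=0}^L[M_i]\big),\\
\phi_i&:[M_0]\times[M_i]\times[N_0]\times[N_i]\to\calP(\calX^n),\qquad i\in[L].
\end{align}
Each $K_i$ is uniform on $[N_i]$, and $X^n,K_0,\dots,K_L$ are independent.
\end{definition}

\begin{definition}
Let $\mathbf R=(R_0,\dots,R_L)\in\bbR_+^{L+1}$, $\mathbf C=(C_0,\dots,C_L)\in\bbR_+\times[0,\infty]^L$ and $\mathbf D\in\bbR_+^L$. The tuple $\tuple$ is achievable if some sequence of codes satisfies
\begin{align}
\limsup_{n\to\infty}\tfrac1n\log M_i\le R_i,\qquad \limsup_{n\to\infty}\tfrac1n\log N_i&\le C_i,&&i\in[0:L],\\
\limsup_{n\to\infty}\bbE\big[\Delta_i^{(n)}(X^n,Y_i^n)\big]\le D_i,\qquad Y_i^n&\sim P_X^n,&&i\in[L].
\end{align}
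The RDP region is the set of achievable tuples.
\end{definition}
The RDP region is closed, by a diagonal argument. \emph{Multicast} is the case $R_1=\dots=R_L=0$. SR is the case $L=2$ and $R_1=0$, with base rate $R_0$ and sum rate $R_0+R_2$. The model of~\cite{Yang} is SR with the shared seed only.

With an unlimited seed, the P2P RDP function is~\cite{Saldi,Chen}
\begin{align}
\sfR_i(D):=\min\big\{I(X;Y):P_Y=P_X,\ \bbE[\Delta_i(X,Y)]\le D\big\}.\label{eq:p2p}
\end{align}
We call $D$ feasible if this value is finite.

\begin{definition}
Fix feasible $D_1,D_2$ and consider SR with $C_1=C_2=\infty$ and $R_0=\sfR_1(D_1)$. The sum-rate loss $\Lambda(C_0)$ is the infimum of $R_0+R_2-\sfR_2(D_2)$ over all $R_2$ for which $\tuple$ is achievable.
\end{definition}
If $\Lambda(C_0)>0$, no amount of individual randomness lets both decoders attain~\eqref{eq:p2p}.

\section{Main Results}

\begin{theorem}\label{thm:large}
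Consider a finite source, and let $C_i\ge H(X)$ for all $i\in[L]$. Then $\tuple$ is achievable if and only if there is a distribution $P_{XUY_1\cdots Y_L}$ with $P_{Y_i}=P_X$ and $\bbE[\Delta_i(X,Y_i)]\le D_i$ for all $i\in[L]$ such that
\begin{align}
R_0&\ge I(X;U)+\sum_{i\in[L]}\big(I(X;Y_i|U)-R_i\big)^+,\label{eq:t1a}\\
R_0+C_0&\ge\max_{i\in[L]}I(Y_i;U).\label{eq:t1b}
\end{align}
It suffices to take $|\mathcal U|\le(L+1)|\calX|+2L$.
\end{theorem}

\begin{theorem}\label{thm:sym}
Consider a finite source, and let $(\Delta_i,R_i,C_i,D_i)=(\Delta,R,C,D)$ for all $i\in[L]$. Then $\tuple$ is achievable if and only if there is a Markov chain $X-(U,V)-Y$ with $P_Y=P_X$ and $\bbE[\Delta(X,Y)]\le D$ such that
\begin{align}
R_0&\ge I(X;U)+L\big(I(X;V|U)-R\big)^+,&R+C&\ge I(X;V|U),\\
R_0+C_0&\ge I(Y;U),&R_0+C_0+R+C&\ge I(Y;U,V).
\end{align}
It suffices to take $|\mathcal U|\le2|\calX|+3$ and $|\mathcal V|\le2|\calX|+1$.
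\end{theorem}

For $r,t,B\in\bbR_+$ and $B'\in[B,\infty]$, set
\begin{align}
v_1:=2^{-2r},\quad w_1:=2^{-2(r+t)},\quad v_2:=2^{-2B},\quad w_2:=2^{-2B'},\quad a_j:=\sqrt{1-v_j},\quad d_j:=\sqrt{v_j-w_j},\label{eq:vw}
\end{align}
and define
\begin{align}
G(r,t,B,B')&:=\max_{0\le b\le B}\Big\{a_1\sqrt{1-2^{-2b}}+d_1\sqrt{2^{-2b}-w_2}\Big\}\label{eq:G}\\
&=\begin{cases}\sqrt{(1-w_1)(1-w_2)},&a_1d_2\le a_2d_1,\\ a_1a_2+d_1d_2,&a_1d_2>a_2d_1.\end{cases}\label{eq:G2}
\end{align}
To see~\eqref{eq:G2}, note that~\eqref{eq:G} is the inner product of $(a_1,d_1)$ with a vector of length $\sqrt{1-w_2}$, which turns from the vertical axis to $(a_2,d_2)$ as $b$ increases. In the second case, $G$ is strictly below $\sqrt{(1-w_1)(1-w_2)}$. The function $G$ is continuous, and it is nondecreasing in $t$, $B$ and $B'$.

\begin{theorem}\label{thm:gauss}
For the Gaussian source, $\tuple$ is achievable if and only if there are $r,t_1,\dots,t_L\in\bbR_+$ such that $R_0\ge r+\sum_{i\in[L]}(t_i-R_i)^+$ and, for all $i\in[L]$,
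\begin{align}
R_i+C_i\ge t_i,\qquad D_i\ge2-2\,G(r,\,t_i,\,R_0+C_0,\,R_0+C_0+R_i+C_i).
\end{align}
\end{theorem}

The proofs are given in Section~\ref{sec:proof}. Three remarks are in order.

Firstly, $U$ describes what the common message and the shared seed reveal without any individual seed. The encoder has about $2^{n(R_0-I(X;U))}$ common messages to choose from that all match the source. It uses this freedom to find one that also suits the seed of every decoder. The seeds are independent, so their costs add, which gives the sum in~\eqref{eq:t1a}.

Secondly, the converse of~\cite{Yang} takes $U$ to be the base message, the shared seed and a time index. That choice does not control $I(X;Y_i|U)$. Appending the past of the source controls this term, but may violate~\eqref{eq:t1b}. We restore~\eqref{eq:t1b} by changing the channel from $(X,U)$ to $Y_i$ for one decoder at a time, with $P_{XU}$ and $P_{XY_i}$ held fixed. This step is possible because perception does not constrain the joint distribution of the reconstructions. It is similar in spirit to the equality of two min--max expressions in~\cite[Theorem~2]{KPS}.

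Thirdly, Theorem~\ref{thm:gauss} with $L=1$ and $R_1=C_1=0$ is the formula of~\cite{Wagner}. With $L=2$ and $R_1=C_1=C_2=0$, it gives the Gaussian counterpart of the limited-seed region in~\cite[Lemma~2]{Yang}. The P2P converse needs only lower bounds on conditional variances. These do not suffice here, because $a_1a_2+d_1d_2$ \emph{increases} with $v_1$ at fixed $w_1$ in the second case of~\eqref{eq:G2}. We must exclude common messages that leave the source with small entropy but large variance, and Lemma~\ref{lem:ext} does so.

\section{Numerical Examples}
We start with SR of a finite source. The minimizer $P_{XY^*}$ in~\eqref{eq:p2p} for $\sfR_1(D_1)$ is unique, since the joint entropy is strictly concave. Its information bottleneck function~\cite{WW,TPB} is
\begin{align}
\IB(B):=\max\big\{I(X;U):X-Y^*-U,\ I(Y^*;U)\le B\big\}.
\end{align}
Let $\Theta:=P_{X|Y^*}(\cdot|Y^*)$, so that $H(\Theta|X)$ is the necessary conditional entropy of~\cite{CPC}. By~\cite[Theorem~1]{Yang}, the source is $(D_1,D_2)$-successively refinable with an unlimited shared seed if and only if minimizers for $\sfR_1(D_1)$ and $\sfR_2(D_2)$ can be joined in a Markov chain $X-Y_2-Y_1$.

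\begin{corollary}\label{cor:ib}
For a finite source and feasible $D_1,D_2$,
\begin{align}
\Lambda(C_0)\ge\sfR_1(D_1)-\IB\big(\sfR_1(D_1)+C_0\big).\label{eq:ib}
\end{align}
Equality holds if the source is $(D_1,D_2)$-successively refinable with an unlimited shared seed. The right side vanishes if and only if $C_0\ge H(\Theta|X)$. If $\sfR_1(D_1)>0$ and $D_1$ exceeds the least feasible level, then $\Lambda(0)>0$.
\end{corollary}
Thus, without a shared seed, \emph{no} finite source is successively refinable at a nondegenerate base level, although each decoder served alone would attain~\eqref{eq:p2p}.

\begin{corollary}\label{cor:ex}
(a) Let $P_X=\mathrm{Bern}(p)$ with $0<p\le\frac12$, under Hamming distortion, and let $0\le D_2<D_1<2p(1-p)$. Then $\Lambda(C_0)=0$ if and only if
\begin{align}
C_0\ge(1-p)\Hb\Big(\frac{D_1}{2(1-p)}\Big)+p\Hb\Big(\frac{D_1}{2p}\Big).\label{eq:bern}
\end{align}
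For $p=\frac12$, we have $\Lambda(C_0)=\Hb(D_1+q-2D_1q)-\Hb(D_1)$, where $q\in[0,\frac12]$ solves $\Hb(q)=(\Hb(D_1)-C_0)^+$.

(b) For the Gaussian source and $0<D_2\le D_1<2$,
\begin{align}
\Lambda(C_0)=\tfrac12\log\Big(1+2^{-2C_0}\big(1-\tfrac{D_1}2\big)^2\Big).\label{eq:gloss}
\end{align}

(c) For Gaussian multicast at a fixed rate $R_0>0$, with $C_0=0$ and unlimited individual seeds, the least distortion that all $L$ decoders can attain together is
\begin{align}
D^*_L=2^{1-2R_0}\Big(1-\frac1{2L}+O(L^{-2})\Big),\qquad L\to\infty.
\end{align}
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}. In the example of~\cite{Yang}, $p=0.25$, $D_1=0.20$ and $D_2=0.10$. The base rate is $0.144$ bits, and refinability requires a shared seed of $0.668$ bits per symbol, however long the individual seeds are. The Gaussian loss~\eqref{eq:gloss} does not depend on $D_2$, is positive for every finite $C_0$, and is below half a bit.

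In (c), $2^{1-2R_0}$ is the optimal distortion with no seed at all. Numerical evaluation of Theorem~\ref{thm:gauss} at $R_0=1$ gives the values below. An unlimited shared seed would give $0.268$ for every $L$.
\begin{center}
\begin{tabular}{c|ccccc}
$L$&1&2&4&10&$\infty$\\\hline
$D_L^*$&0.268&0.368&0.433&0.474&0.500
\end{tabular}
\end{center}

\section{Proof of Theorems~\ref{thm:large}--\ref{thm:gauss}}\label{sec:proof}
Section~\ref{sec:gen} states a general inner bound and derives the direct parts from it. Section~\ref{sec:ach} proves that bound, and Section~\ref{sec:conv} proves the converse parts.

\subsection{General Results and Specialization}\label{sec:gen}
\begin{lemma}\label{lem:inner}
Let $P_{XU}\prod_{i\in[L]}P_{V_i|XU}P_{Y_i|UV_i}$ be a distribution on finite sets (for a finite source) or a Gaussian distribution (for the Gaussian source), with $P_{Y_i}=P_X$ and $\bbE[\Delta_i(X,Y_i)]\le D_i$. Suppose that the informations below are finite and that, for all $i\in[L]$,
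\begin{align}
R_0&\ge I(X;U)+\sum_{j\in[L]}\big(I(X;V_j|U)-R_j\big)^+,\label{eq:i1}\\
R_i+C_i&\ge I(X;V_i|U),\label{eq:i2}\\
R_0+C_0&\ge I(Y_i;U),\label{eq:i3}\\
R_0+C_0+R_i+C_i&\ge I(Y_i;U,V_i).\label{eq:i4}
\end{align}
Then $\tuple$ is achievable.
\end{lemma}

For Theorem~\ref{thm:large}, only the marginals $P_{XUY_i}$ matter, so the $Y_i$ may be taken conditionally independent given $(X,U)$. Set $V_i=Y_i$. Then~\eqref{eq:i2} and~\eqref{eq:i4} follow from $C_i\ge H(X)$. For Theorem~\ref{thm:sym}, use $L$ copies of $(V,Y)$ that are conditionally independent given $(X,U)$.

For Theorem~\ref{thm:gauss}, closedness and the continuity of $G$ allow us to assume that every $C_i$ is finite. Fix $i$, use~\eqref{eq:vw} with the arguments of $G$ for decoder $i$, and let $b$ attain~\eqref{eq:G}. With independent standard Gaussian $U,V_i,Z,Z'$, put
\begin{align}
X=a_1U+d_1V_i+\sqrt{w_1}\,Z,\qquad Y_i=\sqrt{1-2^{-2b}}\,U+\sqrt{2^{-2b}-w_2}\,V_i+\sqrt{w_2}\,Z'.
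\end{align}
Then $I(X;U)=r$, $I(X;V_i|U)=t_i$, $I(Y_i;U)=b$ and $I(Y_i;U,V_i)=B'$, and the distortion is $2-2G$. The distribution of $(X,U)$ does not depend on $i$, so Lemma~\ref{lem:inner} applies.

\subsection{Achievability Proof of Lemma~\ref{lem:inner}}\label{sec:ach}
The scheme uses a superposition codebook, a likelihood encoder~\cite{Cuff} and a maximal coupling, as in~\cite{Yang}. One auxiliary variable is common and one belongs to each seed, as in~\cite{KPS,MP}.

By closedness, we may assume that all rates are finite and that~\eqref{eq:i1}--\eqref{eq:i4} are strict. Let $M_i=\lceil2^{nR_i}\rceil$ and $N_i=\lceil2^{nC_i}\rceil$, and write $m_i=(s_i,k_i)$ for $i\in[0:L]$. Draw independent codewords $u(m_0)\sim P_U^n$. Given these, draw independent codewords $v_i(m_0,m_i)\sim P^n_{V_i|U}(\cdot|u(m_0))$. Define the likelihood ratios and the weight
\begin{align}
\ell_0:=\frac{dP^n_{U|X}}{dP_U^n},\qquad \ell_i:=\frac{dP^n_{V_i|XU}}{dP^n_{V_i|U}},\qquad
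\omega(x^n,s,k):=\ell_0\big(x^n,u(m_0)\big)\prod_{i\in[L]}\ell_i\big(x^n,u(m_0),v_i(m_0,m_i)\big).
\end{align}
Given $(x^n,k)$, the encoder picks $s=(s_0,\dots,s_L)$ with probability proportional to $\omega(x^n,s,k)$, or arbitrarily if all weights vanish. Decoder $i$ passes $(u(m_0),v_i(m_0,m_i))$ through $P^n_{Y_i|UV_i}$ and obtains an intermediate reconstruction $\tilde Y_i^n$.

\subsubsection{Existence of a Good Deterministic Codebook}
The next lemma is proved in Appendix~\ref{app:code}.
\begin{lemma}\label{lem:code}
There are codebooks and numbers $\epsilon_n\to0$ such that, for all $i\in[L]$,
\begin{align}
\Pr\big\{\Delta_i^{(n)}(X^n,\tilde Y_i^n)>D_i+\epsilon_n\big\}\to0,\qquad\big\|P_{\tilde Y_i^n}-P_X^n\big\|_1\to0.
\end{align}
\end{lemma}

\subsubsection{Exact Output Distribution and Final Steps}
Decoder $i$ applies the kernel of a maximal coupling of $P_{\tilde Y_i^n}$ and $P_X^n$. Its output satisfies $Y_i^n\sim P_X^n$ and $\Pr\{Y_i^n\ne\tilde Y_i^n\}\to0$. Hence $\Delta_i^{(n)}(X^n,Y_i^n)$ exceeds $D_i+\epsilon_n$ with vanishing probability. Its second moment is bounded uniformly in $n$. This is clear for a finite source, and for the Gaussian source the second moment is at most $\frac1n\sum_j\bbE[(X_j-Y_{i,j})^4]\le48$. The Cauchy--Schwarz inequality now gives $\limsup_n\bbE[\Delta_i^{(n)}(X^n,Y_i^n)]\le D_i$.

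\subsection{Converse Proofs}\label{sec:conv}
We use the support lemma~\cite[Appendix~C]{EGK}: the averages of $d$ continuous functions on a connected compact set of distributions can be reproduced by a mixture of at most $d$ members of the set. In Theorem~\ref{thm:large}, preserve $P_X$, $H(X|U)$ and, for each $i$, $P_{Y_i}$, $H(Y_i|U)$, $I(X;Y_i|U)$ and the distortion. In Theorem~\ref{thm:sym}, first reduce $V$ for each value of $U$, preserving the two conditional marginals, the two entropies given $V$ and the distortion. Then reduce $U$, preserving the two marginals, the four conditional entropies and the distortion. This gives the stated cardinality bounds.

By compactness, all three regions are closed. It therefore suffices to consider one code with $\log M_i\le nR_i$, $\log N_i\le nC_i$ and distortions at most $D_i$. Let $J$ be uniform on $[n]$ and independent of everything else, and put
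\begin{align}
T:=(S_0,K_0),\quad W_i:=(S_i,K_i),\quad r:=\tfrac1nI(X^n;T),\quad t_i:=\tfrac1nI(X^n;W_i|T),\quad B:=R_0+C_0.
\end{align}
Note that $X^n-(T,W_i)-Y_i^n$ is a Markov chain.

\subsubsection{Multi-Letter Bounds}
As in~\cite{KPS}, the size of the common message limits the dependence that it can create. We have
\begin{align}
nR_0&\ge I(X^n;S_0|K_0)+H(S_0|X^n,K_0)\\
&\ge nr+I(K_1,\dots,K_L;X^n,T)\label{eq:c1}\\
&\ge nr+\sum_{i\in[L]}I(K_i;X^n,T)\ \ge\ nr+\sum_{i\in[L]}I(X^n;K_i|T),\label{eq:c2}
\end{align}
where~\eqref{eq:c1} holds because $X^n$, $K_0$ and $(K_1,\dots,K_L)$ are independent, and~\eqref{eq:c2} holds because $K_1,\dots,K_L$ are independent. Also, $nt_i\le I(X^n;K_i|T)+nR_i$. Together with the alphabet sizes of $T$ and $W_i$, this yields
\begin{align}
R_0\ge r+\sum_{i\in[L]}(t_i-R_i)^+,\quad t_i\le R_i+C_i,\quad I(Y_i^n;T)\le nB,\quad I(Y_i^n;T,W_i)\le n(B+R_i+C_i).\label{eq:multi}
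\end{align}
In particular, $r\le B$.

\subsubsection{Converse of Theorem~\ref{thm:large}}
Let $U:=(T,X^{J-1},J)$, $X:=X_J$ and $Y_i:=Y_{i,J}$. The marginal and distortion constraints hold, and $I(X;U)=r$. Data processing gives $nt_i\ge I(X^n;Y_i^n|T)$. Consequently,
\begin{align}
nt_i&\ge\sum_{j\in[n]}I(X_j;Y_{i,j}|T,X^{j-1})=nI(X;Y_i|U),\label{eq:c3}\\
n(t_i+B)&\ge I(Y_i^n;X^n,T)\ge\sum_{j\in[n]}I(Y_{i,j};X^j,T)=nI(Y_i;X,U),\label{eq:c4}
\end{align}
where~\eqref{eq:c4} uses~\eqref{eq:multi} and the fact that $Y_i^n$ is i.i.d.

If $I(Y_i;U)\le B$, leave $Y_i$ unchanged. Otherwise, for $\theta\in[0,1]$, generate $Y_i^\theta$ from $(X,U)$ by the channel
\begin{align}
(1-\theta)P_{Y_i|XU}+\theta P_{Y_i|X}.
\end{align}
This changes neither $P_{XU}$ nor the joint distribution of the source and the reconstruction. Since $U-X-Y_i^1$ is a Markov chain, $I(Y_i^1;U)\le r\le B$. By continuity, $I(Y_i^\theta;U)=B$ for some $\theta$. Convexity of mutual information in the channel and~\eqref{eq:c4} give
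\begin{align}
I(Y_i^\theta;X,U)\le(1-\theta)I(Y_i;X,U)+\theta I(Y_i;X)\le t_i+B.
\end{align}
Subtracting $I(Y_i^\theta;U)=B$ shows that $I(X;Y_i^\theta|U)\le t_i$.

We now have, with the same $P_{XU}$ for all $i$, channels that satisfy $I(Y_i;U)\le B$ and $I(X;Y_i|U)\le t_i$. Take their product and substitute in the first inequality of~\eqref{eq:multi}. This proves~\eqref{eq:t1a} and~\eqref{eq:t1b}.

\subsubsection{Converse of Theorem~\ref{thm:sym}}
Choose a decoder with the smallest $t_i$ and drop its index, so that $R_0\ge r+L(t-R)^+$. Let $b:=\frac1nI(Y^n;T)$, $X:=X_J$, $Y:=Y_J$ and
\begin{align}
\bar U:=(T,X^{J-1},Y_{J+1}^n,J),\qquad V:=(\bar U,W).
\end{align}
The sequences $X^n$ and $Y^n$ are each i.i.d., and they are conditionally independent given $(T,W)$. Hence $X-V-Y$ is a Markov chain, $I(X;V)=r+t$ and $I(Y;V)=\frac1nI(Y^n;T,W)$. The Csisz\'ar sum identity~\cite[Section~2.3]{EGK} states that
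\begin{align}
\delta:=\frac1n\sum_{j\in[n]}I(X_j;Y_{j+1}^n|T,X^{j-1})=\frac1n\sum_{j\in[n]}I(Y_j;X^{j-1}|T,Y_{j+1}^n).
\end{align}
Thus $I(X;\bar U)=r+\delta$ and $I(Y;\bar U)=b+\delta$.

Set $\theta:=r/(r+\delta)$, with $\theta:=0$ if $r=0$. Using an independent coin, let $U$ equal $\bar U$ with probability $\theta$ and an erasure symbol otherwise. Then
\begin{align}
I(X;U)=r,\qquad I(Y;U)=\theta(b+\delta)=\theta b+(1-\theta)r\le B.
\end{align}
Since $U-V-(X,Y)$ is a Markov chain, we also have $X-(U,V)-Y$, $I(X;V|U)=t$ and $I(Y;U,V)=I(Y;V)$. The four required inequalities follow from~\eqref{eq:multi}.

\subsubsection{Converse of Theorem~\ref{thm:gauss}}
The following extremal inequality is proved in Appendix~\ref{app:ext}.
\begin{lemma}\label{lem:ext}
Let $X$ and $Y$ be standard Gaussian vectors in $\bbR^n$, not necessarily jointly Gaussian. Let $T$ and $W$ take finitely many values, with $X-(T,W)-Y$ a Markov chain. Let $r,t,B\in\bbR_+$ and $r\le B\le B'\le\infty$. If
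\begin{align}
I(X;T)=nr,\quad I(X;W|T)\le nt,\quad I(Y;T)\le nB,\quad I(Y;T,W)\le nB',
\end{align}
then $\bbE\langle X,Y\rangle\le nG(r,t,B,B')$.
\end{lemma}
By~\eqref{eq:multi}, the lemma applies to $(X^n,Y_i^n,T,W_i)$ with $t=t_i$ and $B'=B+R_i+C_i$. Since $D_i\ge2-\frac2n\bbE\langle X^n,Y_i^n\rangle$, the converse follows.

\section{Conclusion}
We studied strong-sense perfect perception when the decoders hold individual seeds. We found the RDP region for the scalar Gaussian source, and for finite sources with large individual seeds or identical decoders. The successive refinability of the Bernoulli source proved in~\cite{Yang} depends on the seed being shared. With an optimal base layer and unlimited individual seeds, the cost of a shortage of shared randomness for a refinable finite source is an information bottleneck gap. For finite sources with nonidentical decoders and small individual seeds, we have only the inner bound of Lemma~\ref{lem:inner}, and we do not know whether it is tight.

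\appendices

\section{Proof of Corollaries~\ref{cor:ib} and~\ref{cor:ex}}\label{app:cor}
\subsubsection*{Corollary~\ref{cor:ib}}
For SR, \eqref{eq:t1a} reads $R_0\ge I(X;U,Y_1)+(I(X;Y_2|U)-R_2)^+$. We also have $R_0=\sfR_1(D_1)\le I(X;Y_1)$. Hence $P_{XY_1}=P_{XY^*}$, the chain $X-Y_1-U$ is Markov, and
\begin{align}
R_2\ge I(X;Y_2|U)\ge\sfR_2(D_2)-I(X;U).
\end{align}
By~\eqref{eq:t1b}, $I(X;U)\le\IB(R_0+C_0)$, which proves~\eqref{eq:ib}. For a refinable source, extend the optimal chain to $X-Y_2-Y_1-U$, with $U$ attaining $\IB(R_0+C_0)$. Then $I(Y_2;U)\le I(Y_1;U)\le R_0+C_0$, so $R_2=I(X;Y_2|U)=\sfR_2(D_2)-I(X;U)$ is achievable.

Suppose that $X-Y^*-U$ and $I(X;U)=I(X;Y^*)$. Then $X-U-Y^*$ holds as well, so $P_{X|U=u}=P_{X|Y^*=y}$ whenever $(u,y)$ has positive probability. Thus $\Theta$ is a function of $U$, and $I(Y^*;U)\ge H(\Theta)=\sfR_1(D_1)+H(\Theta|X)$. The choice $U=\Theta$ attains this value, which gives the threshold.

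Finally, if $D_1$ exceeds the least feasible level, some coupling admissible in~\eqref{eq:p2p} is strictly positive. If $P_{XY^*}$ had a zero entry, mixing in a small amount of that coupling would increase the joint entropy, because $-x\log x$ has infinite slope at $0$. So $P_{XY^*}$ is strictly positive. If $\sfR_1(D_1)>0$, then $\Theta$ is not constant, and therefore $H(\Theta|X)>0$.

\subsubsection*{Corollary~\ref{cor:ex}(a)}
With an unlimited shared seed, the source is refinable. For $p<\frac12$ this is~\cite[Section~IV]{Yang}, and for $p=\frac12$ it follows by cascading binary symmetric channels. The optimal coupling has off-diagonal entries $D_1/2$. Its two posteriors differ, so $H(\Theta|X)=H(Y^*|X)$, which is the right side of~\eqref{eq:bern}.

For $p=\frac12$, the constraint in $\IB(R_0+C_0)$ is $H(Y^*|U)\ge\Hb(q)$. Under this constraint, Mrs.\ Gerber's lemma~\cite{WZ} states that $H(X|U)\ge\Hb(D_1+q-2D_1q)$. A binary symmetric channel from $Y^*$ to $U$ with crossover probability $q$ attains equality.

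\subsubsection*{Corollary~\ref{cor:ex}(b)}
Let $\rho_i:=1-D_i/2$, so that $\sfR_i(D_i)=-\frac12\log(1-\rho_i^2)$~\cite{Wagner}. By~\eqref{eq:G2}, $G(r,t,B,\infty)\le\sqrt{1-2^{-2(r+t)}}$, with equality if and only if
\begin{align}
1-2^{-2r}\le(1-2^{-2B})(1-2^{-2(r+t)}).\label{eq:align}
\end{align}
Theorem~\ref{thm:gauss} thus requires $r+t_i\ge\sfR_i(D_i)$. With $R_0=\sfR_1(D_1)$ and $R_1=0$, it forces $r+t_1=R_0$, $t_2\le R_2$, and~\eqref{eq:align} for $t=t_1$ and $B=R_0+C_0$. The last condition is $2^{-2r}\ge(1-\rho_1^2)(1+2^{-2C_0}\rho_1^2)$. Equivalently, $t_1\ge\Lambda^*$, where $\Lambda^*$ is the right side of~\eqref{eq:gloss}. Hence $R_0+R_2\ge t_1+r+t_2\ge\Lambda^*+\sfR_2(D_2)$.

For equality, take $t_1=\Lambda^*$, $r=R_0-\Lambda^*\ge0$ and $R_2=t_2=\sfR_2(D_2)-r$. Since $t_2\ge t_1$, \eqref{eq:align} holds for both decoders.

\subsubsection*{Corollary~\ref{cor:ex}(c)}
Since $G$ is nondecreasing in $t$, we have $D_L^*=2-2\max_{r+Lt=R_0}G(r,t,R_0,\infty)$. Put $\varepsilon:=2^{-2R_0}$ and $\delta:=Lt\ln2$. The choice $b=B$ in~\eqref{eq:G} gives $G\ge F(\delta)$, where
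\begin{align}
F(\delta):=\sqrt{(1-\varepsilon e^{2\delta})(1-\varepsilon)}+\varepsilon e^\delta\sqrt{1-e^{-2\delta/L}}.
\end{align}
A Taylor expansion gives $F(\frac1{2L})=1-\varepsilon+\frac\varepsilon{2L}+O(L^{-2})$.

In the first case of~\eqref{eq:G2}, $G^2=a_1^2+d_1^2\le d_1^2/\varepsilon=O(1/L)$, so this case is not optimal for large $L$. In the second case, $G=F(\delta)$. The arithmetic--geometric mean inequality and $e^{2\delta}-1\ge2\delta e^\delta$ give
\begin{align}
F(\delta)\le1-\varepsilon+\varepsilon e^\delta\big(\sqrt{2\delta/L}-\delta\big)\le1-\varepsilon+\frac{\varepsilon e^{2/L}}{2L}.
\end{align}
The last step holds because $\sqrt{2\delta/L}-\delta$ is at most $\frac1{2L}$ and is negative for $\delta>2/L$. The two bounds agree up to $O(L^{-2})$.

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
\subsubsection*{Relating the Actual Distribution to an Auxiliary Measure}
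For a fixed codebook, let $P$ be the distribution of the source, seeds, messages and intermediate reconstructions. With $M:=\prod_{i=0}^LM_i$ and $N:=\prod_{i=0}^LN_i$, let $Q$ be the unnormalized measure $P_X^n(dx^n)\,\omega(x^n,s,k)/(MN)$, followed by the same decoders. Then $dQ/dP=A$, where $A(x^n,k):=M^{-1}\sum_s\omega(x^n,s,k)$. The codebook average of $\|P-Q\|_1$ is therefore $\bbE|A-1|$.

Let $I_0:=I(X;U)$ and $I_i:=I(X;V_i|U)$, and fix $\epsilon>0$. Obtain $\bar\ell_i$ by setting $\ell_i$ to zero wherever it exceeds $2^{n(I_i+\epsilon)}$, and define $\bar A$ from the $\bar\ell_i$. Given $(x^n,k)$, the mean of $A$ is one. Moreover, $\bbE[A-\bar A]$ is the probability under $P^n_{XUV_1\cdots V_L}$ that some $\ell_i$ exceeds its threshold. It vanishes by the weak law of large numbers.

Given $(x^n,k)$, $\bar A$ is an average of $M_0$ i.i.d.\ terms of the form $\bar\ell_0\prod_{i\in[L]}(M_i^{-1}\sum_{s_i}\bar\ell_i)$. Given also $u(m_0)$, the $L$ factors are independent, and the $i$-th has second moment at most $1+2^{n(I_i+\epsilon)}/M_i$. Hence
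\begin{align}
\mathrm{Var}(\bar A|x^n,k)\le\sigma_n^2:=\frac{2^{n(I_0+\epsilon)}}{M_0}\prod_{i\in[L]}\Big(1+\frac{2^{n(I_i+\epsilon)}}{M_i}\Big).\label{eq:var}
\end{align}
For small $\epsilon$, $\sigma_n\to0$ because~\eqref{eq:i1} is strict. Thus $\bbE|A-1|\le2\bbE[A-\bar A]+\sigma_n\to0$.

\subsubsection*{Distortion and Perception Analyses}
The codebook average of the $(X^n,\tilde Y_i^n)$-marginal of $Q$ is $P^n_{XY_i}$. So, for every $\epsilon>0$, the codebook average of $P\{\Delta_i^{(n)}(X^n,\tilde Y_i^n)>D_i+\epsilon\}$ vanishes.

For $j\in[L]$, let $A_j(x^n,m_0):=(M_jN_j)^{-1}\sum_{m_j}\ell_j$. The $(m_0,m_i)$-marginal of $Q$ is
\begin{align}
\frac1{M_0N_0M_iN_i}\int\ell_0\ell_i\prod_{j\in[L]\setminus\{i\}}A_j\ dP_X^n.
\end{align}
Since $\ell_0\ell_i=dP^n_{X|UV_i}/dP_X^n$, its expected distance from the uniform distribution is at most $\bbE|\prod_{j\ne i}A_j-1|$, where now $(X^n,u(m_0))\sim P_{XU}^n$. Given this pair, the $A_j$ are independent and nonnegative with mean one. By telescoping, the distance is at most $\sum_{j\ne i}\bbE|A_j-1|$. Each term vanishes by the same truncation and~\eqref{eq:i2}, the variance bound being $2^{n(I_j+\epsilon)}/(M_jN_j)$.

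It remains to treat uniform $(m_0,m_i)$, which is superposition soft covering. The density of $\tilde Y_i^n$ with respect to $P_X^n$ then has the form of $A$ for a single decoder, with $Y_i$ in place of $X$ and with sizes $M_0N_0$ and $M_iN_i$. The bound~\eqref{eq:var} becomes
\begin{align}
\frac{2^{n(I(Y_i;U)+\epsilon)}}{M_0N_0}\Big(1+\frac{2^{n(I(Y_i;V_i|U)+\epsilon)}}{M_iN_i}\Big),
\end{align}
which vanishes for small $\epsilon$ by~\eqref{eq:i3} and~\eqref{eq:i4}. By the triangle inequality, the codebook average of $\|P_{\tilde Y_i^n}-P_X^n\|_1$ vanishes.

\subsubsection*{Choice of a Codebook}
Let $\epsilon_n\to0$ slowly enough. The sum of the $2L$ nonnegative quantities in Lemma~\ref{lem:code} then has vanishing mean. For each $n$, choose a codebook for which this sum is at most its mean.

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}
The proof interpolates along a Gaussian path, a method that goes back to Stam~\cite{Stam}; see~\cite{LV,WC} for monotone path proofs of other multiterminal extremal inequalities. Our path adds noise to $X$ while it removes noise from $Y$. It is a continuous analogue of the Csisz\'ar sum step in Section~\ref{sec:conv}, combined with the rotation idea of~\cite{GN}.

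Use~\eqref{eq:vw}, measure differential entropies in nats, and put $\gamma(s):=\frac n2\ln(2\pi es)$ and $\rho:=\frac1n\bbE\langle X,Y\rangle$. Since $I(Y;T,W)$ is finite and $G$ is nondecreasing in $B'$, we may assume that $B'<\infty$. The hypotheses become
\begin{align}
h(X|T)=\gamma(v_1),\quad h(X|T,W)\ge\gamma(w_1),\quad h(Y|T)\ge\gamma(v_2),\quad h(Y|T,W)\ge\gamma(w_2).\label{eq:hyp}
\end{align}
For a random vector $\xi$, write $\|\xi\|^2:=\bbE\langle\xi,\xi\rangle$. By the Gaussian maximum entropy bound, $\|\bbE[X|T,W]\|^2\le n(1-w_1)$ and $\|\bbE[Y|T,W]\|^2\le n(1-w_2)$. The Markov chain and the Cauchy--Schwarz inequality give $\rho\le\sqrt{(1-w_1)(1-w_2)}$. This settles the first case of~\eqref{eq:G2}.

Now let $a_1d_2>a_2d_1$. Then $d_2>0$ and, since $r\le B$, $a_2\ge a_1>0$. By increasing $t$ slightly and using continuity, we may assume that $d_1>0$. Define $\alpha:=a_2/a_1$ and $\beta:=d_2/d_1$, so that $\beta>\alpha\ge1$, and set
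\begin{align}
\kappa:=v_1(\beta-\alpha),\quad\mu:=v_2\Big(\frac1\alpha-\frac1\beta\Big),\quad\lambda:=w_1\beta,\quad\nu:=\frac{w_2}\beta,\quad\rho^*:=a_1a_2+d_1d_2.
\end{align}
Since $v_2\le v_1$ and $\alpha\beta\ge1$, we have $0<\mu\le\kappa$. We must show that $\rho\le\rho^*$.

\subsubsection*{The Path}
Let $Z_0,Z_1,Z_2$ be independent standard Gaussian vectors, independent of $(X,Y,T,W)$. For $\tau>0$, put
\begin{align}
X_\tau:=X+\tau(d_1Z_0+\sqrt{w_1}Z_1),\qquad Y_\tau:=Y-\tau^{-1}(d_2Z_0+\sqrt{w_2}Z_2),
\end{align}
and
\begin{align}
\Psi(\tau):={}&-\mu\big[h(X_\tau,Y_\tau|T)-\gamma(v_1(1+\tau^2))-\gamma(v_2(1+\tau^{-2}))\big]-(\kappa-\mu)\big[h(X_\tau|T)-\gamma(v_1(1+\tau^2))\big]\nonumber\\
&+\lambda\big[h(X_\tau|T,W,Z_0)-\gamma(w_1(1+\tau^2))\big]-\nu\big[h(Y_\tau|T,W,Z_0)-\gamma(w_2(1+\tau^{-2}))\big].
\end{align}

\subsubsection*{The Endpoints}
Let $\tau\to0$. Data processing and lower semicontinuity of mutual information give $I(X_\tau;T)\to I(X;T)$. As $X_\tau$ is Gaussian, it follows that $h(X_\tau|T)\to h(X|T)$. In the same way, $h(X_\tau|T,W,Z_0)\to h(X|T,W)$. Conditioning on $(Z_0,Z_1)$ shows that
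\begin{align}
h(X_\tau|T)\ge h(X_\tau|Y_\tau,T)\ge h(X|Y-\tau^{-1}\sqrt{w_2}Z_2,T)\ge h(X|T)-\tfrac n2\ln(1+\tau^2/w_2),
\end{align}
so $h(X_\tau|Y_\tau,T)\to h(X|T)$. Also, $h(Y_\tau|T)$ lies between $\gamma(v_2\tau^{-2})$ and $\gamma(1+v_2\tau^{-2})$. The same holds for $h(Y_\tau|T,W,Z_0)$ with $w_2$ in place of $v_2$. The limit $\tau\to\infty$ is symmetric. With~\eqref{eq:hyp}, we obtain
\begin{align}
\Psi(0^+)&=-\kappa[h(X|T)-\gamma(v_1)]+\lambda[h(X|T,W)-\gamma(w_1)]\ge0,\label{eq:end0}\\
\Psi(\infty)&=-\mu[h(Y|T)-\gamma(v_2)]-\nu[h(Y|T,W)-\gamma(w_2)]\le0.\label{eq:end1}
\end{align}

\subsubsection*{The Derivative}
Let $(\xi_1,\xi_2)$ be the score of $(X_\tau,Y_\tau)$ given $T$, that is, the gradient of the conditional log-density evaluated at $(X_\tau,Y_\tau)$. Let $(\eta_1,\eta_2)$ be its score given $(T,W,Z_0)$. Given $(T,W,Z_0)$, the vectors $X_\tau$ and $Y_\tau$ are independent. Hence $\eta_1$ and $\eta_2$ are their separate scores, and they are conditionally independent with mean zero. All these densities are convolutions of a distribution having finite second moments with a nondegenerate Gaussian. They are therefore smooth, their scores are square integrable, and integration by parts is valid.

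De Bruijn's identity states that, under additive Gaussian noise with covariance $\Gamma(\tau)\succ0$, the entropy has derivative $\frac12\mathrm{tr}(\Gamma'(\tau)\mathbf J)$, where $\mathbf J$ is the Fisher information matrix. The noise in $(X_\tau,Y_\tau)$ has per-coordinate variances $\tau^2v_1$ and $\tau^{-2}v_2$, and its cross covariance $-d_1d_2$ does not depend on $\tau$. Therefore,
\begin{align}
\tau\tfrac{d}{d\tau}h(X_\tau,Y_\tau|T)&=\tau^2v_1\|\xi_1\|^2-\tau^{-2}v_2\|\xi_2\|^2,&\tau\tfrac{d}{d\tau}h(X_\tau|T)&\le\tau^2v_1\|\xi_1\|^2,\\
\tau\tfrac{d}{d\tau}h(X_\tau|T,W,Z_0)&=\tau^2w_1\|\eta_1\|^2,&\tau\tfrac{d}{d\tau}h(Y_\tau|T,W,Z_0)&=-\tau^{-2}w_2\|\eta_2\|^2.
\end{align}
The inequality holds because the score of $X_\tau$ given $T$ is $\bbE[\xi_1|X_\tau,T]$. For $c>0$, define
\begin{align}
\xi(c):=\tau v_1\sqrt c\,\xi_1-\frac{v_2}{\tau\sqrt c}\,\xi_2,\qquad\zeta:=\frac\tau{1+\tau^2},\qquad m:=\tau v_1\alpha+\frac{v_2}{\tau\alpha}.
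\end{align}
The cross term in $\|\xi(c)\|^2$ does not depend on $c$, so
\begin{align}
\|\xi(\alpha)\|^2-\|\xi(\beta)\|^2=-\kappa\tau^2v_1\|\xi_1\|^2+\mu\tau^{-2}v_2\|\xi_2\|^2.
\end{align}
Since $\lambda-\kappa=v_1\alpha-d_1d_2$ and $\mu+\nu=v_2/\alpha-d_1d_2$, the $\gamma$-terms contribute
\begin{align}
-n\,\frac{(\lambda-\kappa)\tau^2+\mu+\nu}{1+\tau^2}=n(d_1d_2-\zeta m)
\end{align}
to $\tau\Psi'(\tau)$. Using $\kappa\ge\mu$, we arrive at
\begin{align}
\tau\Psi'(\tau)\ge\Big[\lambda\tau^2w_1\|\eta_1\|^2+\nu\tau^{-2}w_2\|\eta_2\|^2+nd_1d_2-\|\xi(\beta)\|^2\Big]+\Big[\|\xi(\alpha)\|^2-n\zeta m\Big].\label{eq:der}
\end{align}

\subsubsection*{The First Bracket}
The density of $(X_\tau,Y_\tau)$ given $T$ is a mixture over $(W,Z_0)$. Differentiating the mixture, and integrating by parts in $Z_0$, gives
\begin{align}
\bbE[\eta_j|X_\tau,Y_\tau,T]=\xi_j\quad(j=1,2),\qquad-\bbE[Z_0|X_\tau,Y_\tau,T]=\tau d_1\xi_1-\tau^{-1}d_2\xi_2.
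\end{align}
Since $\sqrt{d_1d_2}=d_1\sqrt\beta=d_2/\sqrt\beta$ and $v_j=w_j+d_j^2$, it follows that
\begin{align}
\xi(\beta)=\bbE\Big[\tau w_1\sqrt\beta\,\eta_1-\frac{w_2}{\tau\sqrt\beta}\,\eta_2-\sqrt{d_1d_2}\,Z_0\ \Big|\ X_\tau,Y_\tau,T\Big].
\end{align}
The vectors $\eta_1$, $\eta_2$ and $Z_0$ are orthogonal in $L^2$, and conditional expectation is a contraction. Hence the first bracket in~\eqref{eq:der} is nonnegative.

\subsubsection*{The Second Bracket}
Let $\Xi:=\sqrt\alpha\,X_\tau-Y_\tau/\sqrt\alpha$. Integration by parts gives $\bbE\langle\xi_1,X_\tau\rangle=\bbE\langle\xi_2,Y_\tau\rangle=-n$ and $\bbE\langle\xi_1,Y_\tau\rangle=\bbE\langle\xi_2,X_\tau\rangle=0$. Thus $\bbE\langle\xi(\alpha),\Xi\rangle=-nm$. From $\alpha=\alpha v_1+a_1a_2$ and $1/\alpha=v_2/\alpha+a_1a_2$, we get
\begin{align}
\frac1n\|\Xi\|^2=\alpha(1+\tau^2v_1)+\frac{1+\tau^{-2}v_2}\alpha-2(\rho-d_1d_2)=\frac m\zeta-2(\rho-\rho^*).
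\end{align}
Expanding $\|\xi(\alpha)+\zeta\Xi\|^2\ge0$ shows that the second bracket in~\eqref{eq:der} is at least $2n\zeta^2(\rho-\rho^*)$.

\subsubsection*{Final Step}
We have shown that $\Psi'(\tau)\ge n(\rho-\rho^*)\,2\tau/(1+\tau^2)^2$. Integrating over $(0,\infty)$ and using~\eqref{eq:end0} and~\eqref{eq:end1} gives
\begin{align}
n(\rho-\rho^*)\le\Psi(\infty)-\Psi(0^+)\le0,
\end{align}
which proves Lemma~\ref{lem:ext}.

\end{document}
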